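# On the arithmetic complexity of absolute value equations associated with H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact solution of the absolute value equation $Ax-B|x|=b$ of order $n$ under the condition $\rho=\rho(|A^{-1}B|)<1$. Suppose that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, where $2<\omega<3$. We show that, for each fixed $\varepsilon>0$, a deterministic algorithm finds the solution with $O(n^{\omega+\varepsilon}\log^5\frac{2}{1-\rho})$ exact arithmetic operations and comparisons. The exponent of $n$ can be taken to be $2.372$. The bound does not depend on $b$, or on how close the components of the solution are to zero. Bounds of the same form, each with the logarithm of a suitable spectral gap, follow for two further problems. One is the linear complementarity problem for a nonsingular H-matrix with positive diagonal. The other is $Ax-|x|=b$, where the diagonal entries of $A$ exceed 1 and $\langle A\rangle-I$ is an irreducible singular M-matrix.

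*Keywords:* Absolute value equation, H-matrix, Linear complementarity problem, Arithmetic complexity, Fast matrix multiplication

*2020 MSC:* 65Y20, 68Q25, 90C33

## 1. Introduction

Our subject is the absolute value equation (AVE)

$$Ax-B|x|=b, \tag{1}$$

with $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. A standard sufficient condition for unique solvability is $\rho(|A^{-1}B|)<1$ (see [18]). It holds when $B=I$ and $\langle A\rangle-I$ is a nonsingular M-matrix. It also covers the linear complementarity problem (LCP) for a nonsingular H-matrix with positive diagonal.

In [13] Guo studies the boundary case where $B=I$, the diagonal entries of $A$ exceed 1, and $\langle A\rangle-I$ is an irreducible singular M-matrix. He finds that the generalized Newton method may break down and that the generalized Gauss–Seidel iteration may be very slow, and he asks for more efficient methods with guaranteed convergence. Since (1) is a linear system when $B=0$, the natural goal is to solve these AVEs about as fast as linear systems.

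The known finite methods are slower than this by a power of $n$. For M-matrices, the generalized Newton method needs $O(n)$ linear systems [12]. Pivoting methods solve the LCP in $O(n^3)$ operations for M-matrices [5] and for H-matrices with positive diagonal [15]. The same bound is obtained in [17] for (1) with $\|A^{-1}B\|_\infty<1/2$. In [7] it is shown that $n2^{1+4r/(1-r)^2}$ sign changes suffice when $\|A^{-1}B\|_\infty\le r<1$. A sequence of $O(n)$ adaptively chosen pivots can be carried out in about $n^{2.53}$ operations by delayed updates [11, 19], but that technique would give $n^{2.5}$ even with quadratic matrix multiplication.

Fast approximate methods, such as those in [8, 21] for symmetric M-matrices, do not close this gap. Any vector is the solution of (1) for some $b$. Its components may lie on $n$ widely separated scales, and an approximation of prescribed accuracy may then determine only one sign.

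We show that (1) can be solved exactly and deterministically in

$$O\Big(n^{\omega+\varepsilon}\log^5\frac{2}{1-\rho}\Big)$$

operations whenever $\rho=\rho(|A^{-1}B|)<1$, where $\omega$ is an exponent for matrix multiplication and $\varepsilon>0$ is fixed. We know of no earlier bound of this order for this class, even for fixed $\rho$. The singular case in [13] reduces to this one after a few linear systems. We count exact arithmetic operations and comparisons, not bit operations. Because of the logarithmic factor, the bound is not strongly polynomial.

As in [20], signs are fixed from approximate solutions and the corresponding variables are eliminated. The difficulty is that the order of elimination becomes known only gradually. We therefore carry out the elimination on a few fixed combinations of the equations, which can be updated recursively as in [4]. These combinations come from expander graphs, and our use of them follows ideas from sparse recovery [2, 16]. The main step is a recursion that finds a $k$-sparse approximate solution, whose error is bounded by a multiple of the smallest possible $k$-sparse error. It has no additive error, so it is exact for $k=n$.

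## 2. Preliminaries

We fix $\omega\in(2,3)$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. They can then be inverted, or found singular, within the same bound [4]. By [1] we may take $\omega=2.3714$. An operation is an exact addition, subtraction, multiplication, division or comparison of real numbers, or an elementary operation on indices.

Absolute values and inequalities are taken entrywise. We write $\|\cdot\|$ for the vector 1-norm and the induced matrix norm, $e$ for the vector of ones, and $e_j$ for the $j$th column of $I$. For an index set $W$, its complement is $\bar W$, the matrix $I_W$ consists of the columns $e_j$ with $j\in W$, and $x_W=I_W^Tx$. We let $\sigma_k(x)$ be the distance in $\|\cdot\|$ from $x$ to the set of vectors with at most $k$ nonzero components.

A matrix $sI-P$ with $P\ge0$ is a nonsingular M-matrix if $s>\rho(P)$, and a singular M-matrix if $s=\rho(P)$. Its smallest real eigenvalue $s-\rho(P)$ is denoted by $\tau(sI-P)$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ a nonsingular H-matrix if $\langle A\rangle$ is a nonsingular M-matrix. As in [13], $H_s^+$ is the set of matrices with positive diagonal whose comparison matrix is an irreducible singular M-matrix. A signature matrix is a diagonal matrix with diagonal entries $\pm1$.

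The following known results will be used.

**Lemma 1.** [3, 10] *If $A$ is a nonsingular H-matrix, then $|A^{-1}|\le\langle A\rangle^{-1}$. An irreducible singular M-matrix has positive left and right null vectors. Its proper principal submatrices are nonsingular M-matrices, and so is its sum with any nonzero nonnegative diagonal matrix.*

**Lemma 2.** [13, Lemma 11 and Theorems 7, 12, 14] *Let $A-I\in H_s^+$, and let $v>0$ satisfy $v^T(\langle A\rangle-I)=0$. Then $A-I$ is singular if and only if $A=\Delta\langle A\rangle\Delta$ for a signature matrix $\Delta$. The equation $Ax-|x|=b$ has no solution if and only if $A=\langle A\rangle$ and $v^Tb>0$.*

**Lemma 3.** [14, Theorem 1.3] *Fix $\alpha>0$. For $n\ge2$, $k\ge1$ and $0<\eta<1$, there is a zero-one matrix $\Phi_k$ with $n$ columns, at most $D^2(2k)^{1+\alpha}$ rows, and*

$$D=O\big((\eta^{-1}\log^2n)^{1+1/\alpha}\big)$$

*ones in each column, such that the ones in any $j\le2k$ columns occupy at least $(1-\eta/8)Dj$ rows. The position of each one can be computed deterministically in time polynomial in $\log(n/\eta)$.*

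## 3. AVEs with $\rho(|A^{-1}B|)<1$

**Theorem 4.** *Fix $\varepsilon>0$. There is a deterministic algorithm that, given (1) with $A$ nonsingular and $\rho=\rho(|A^{-1}B|)<1$, computes the exact solution in $O(n^{\omega+\varepsilon}\log^5\frac{2}{1-\rho})$ operations. The value of $\rho$ need not be known.*

The proof takes up this section. We first normalize the problem. Let $C=A^{-1}B$ and $d=A^{-1}b$. For $\gamma=\frac12,\frac14,\dots$ we try to solve $((1-\gamma)I-|C|)^Tv=e$, and stop when there is a unique solution and it is positive. This happens exactly when $\rho<1-\gamma$, so we stop with $\gamma\ge(1-\rho)/2$. After scaling the unknowns by $\operatorname{diag}(v)$, the equation has the form

$$x=C|x|+d,\qquad \|C\|\le1-\gamma. \tag{2}$$

By appending equations $x_i=0$, we may assume that $n=2^L-1$ with $L\ge2$. We set

$$\lambda=\log_2\frac n\gamma,\qquad \delta=\frac1{512L},\qquad \eta=\frac{\delta}{32L},\qquad \alpha=\frac\varepsilon2 .$$

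The notation $O^*(\cdot)$ hides a factor $n^\alpha$ and a fixed power of $\log n$. For $k=1,2,4,\dots,2^L$, the matrix $\Phi_k$ in Lemma 3 has $O^*(k)$ rows.

### 3.1. Elimination

Let $M=I-C\Theta$, where $\Theta$ is diagonal and $|\Theta|\le I$. For an index set $S$, let $M_S=MI_S$, $M_{SS}=I_S^TM_S$ and

$$\Pi_S=I-M_SM_{SS}^{-1}I_S^T .$$

This is the projection along the columns of $M_S$ onto the vectors that vanish on $S$. It depends only on the entries $\Theta_{ii}$ with $i\in S$, and $\Pi_{S'}\Pi_S=\Pi_{S'}$ for $S\subseteq S'$. We write $\Pi_S^+$ for the projection obtained in the same way from $I-|C|$.

**Lemma 5.**

1. *If $v$ is supported on $S$, then $\|(Mv)_{\bar S}\|\le\|(Mv)_S\|$. Hence $\|M_SM_{SS}^{-1}\|\le2$ and $\|\Pi_S\|\le1$.*
2. *$|\Pi_S|\le\Pi_S^+$. If $f\ge0$, $S\subseteq S'$ and $i\notin S'$, then $(\Pi_S^+f)_i\le(\Pi_{S'}^+f)_i$.*

*Proof.* We have $\|(Mv)_S\|\ge\|v\|-\|(C\Theta v)_S\|\ge\|(C\Theta v)_{\bar S}\|=\|(Mv)_{\bar S}\|$. The two norm bounds follow column by column.

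The inequality $|\Pi_S|\le\Pi_S^+$ follows by expanding the inverse in

$$(\Pi_Sf)_{\bar S}=f_{\bar S}+(C\Theta)_{\bar SS}\big(I-(C\Theta)_{SS}\big)^{-1}f_S$$

as a Neumann series. Finally, $\Pi_{S'}^+f=\Pi_{S'}^+(\Pi_S^+f)$, and $\Pi_{S'}^+$ is nonnegative with $(i,i)$ entry 1. □

To *eliminate* a set $S$ means to choose signs $\Theta_{ii}=\pm1$ for $i\in S$ and to replace (2) by the reduced equation

$$r(x):=\Pi_S(d+C|x|-x)=0,\qquad x_S=0. \tag{3}$$

The chosen signs need not be those of the solution of (2). We call the indices outside $S$, and the vectors vanishing on $S$, *free*. Since $\|\Pi_SC\|\le1-\gamma$, equation (3) has a unique solution $x^*$. For free $x$ and $y$,

$$\gamma\|x-y\|\le\|r(x)-r(y)\|\le2\|x-y\|. \tag{4}$$

Suppose also that $x-y$ is supported on a set $Y$ of free indices. Choose the remaining entries of $\Theta$ so that $|x|-|y|=\Theta(x-y)$. Then $r(y)-r(x)=\Pi_SM(x-y)=Mv$ for some $v$ supported on $S\cup Y$. Lemma 5 gives

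$$\|(r(y)-r(x))_{\bar Y}\|\le\|(r(y)-r(x))_Y\|. \tag{5}$$

If moreover $r(y)_Y=0$, then $r(y)=\Pi_{S\cup Y}r(y)=\Pi_{S\cup Y}r(x)$, and so

$$|r(y)|\le\Pi_{S\cup Y}^+|r(x)|. \tag{6}$$

Forming (3) after each elimination would be too expensive. We will store only combinations of its rows, formed with the matrices $\Phi_k$.

**Lemma 6.**

1. *If $|W|\le k$, we can find in $O^*(nk)$ operations a matrix $\Psi_W$ whose rows are averages of rows of $\Phi_k$ and which satisfies $\|\Psi_W-I_W^T\|\le\eta$.*
2. *For any $r\in\mathbb R^n$, we can compute from $\Phi_kr$, in $O^*(n)$ operations, a vector $\hat r$ such that $\|(\hat r-r)_W\|\le\eta\|r\|$ whenever $|W|\le k$.*

*Proof.* Let $\Gamma_j$ be the set of rows occupied by column $j$, and let $W\ne\emptyset$. Start with $W'=W$. As long as some $j\notin W'$ has more than $\eta D/4$ elements of $\Gamma_j$ in $\bigcup_{i\in W'}\Gamma_i$, add it to $W'$. After $|W|$ additions, the $2|W|$ columns would occupy fewer than $(2-\eta/4)D|W|$ rows, contrary to Lemma 3. So the process stops with $|W'|<2k$.

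For nonempty $X\subseteq W'$, Lemma 3 shows that at least $(1-\eta/4)D|X|$ rows are occupied by exactly one column in $X$. Hence some $i\in X$ has a set $P_i\subseteq\Gamma_i$ of at least $(1-\eta/4)D$ such rows. Starting from $X=W'$ and removing one such index at a time, we obtain pairwise disjoint sets $P_i$, $i\in W'$. They satisfy

$$\sum_{i\in W,\ i\ne j}|P_i\cap\Gamma_j|\le\eta D/4\qquad\text{for every } j. \tag{7}$$

For $j\in W'$ this holds because $|\Gamma_j\setminus P_j|\le\eta D/4$. For $j\notin W'$ it holds by the stopping rule. The construction takes $O(k)$ passes over the ones in $\Phi_k$.

For the first statement, take row $i$ of $\Psi_W$ to be the average of the rows in $P_i$. By (7), $\|\Psi_W-I_W^T\|\le(\eta/4)/(1-\eta/4)\le\eta$.

For the second, let $\hat r_i$ be a median of the components of $\Phi_kr$ indexed by $\Gamma_i$. This does not depend on $W$. At least $D/2$ of these components differ from $r_i$ by $|\hat r_i-r_i|$ or more. For $i\in W$, at least $D/4$ of those are indexed by $P_i$. So by (7),

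$$\frac D4\sum_{i\in W}|\hat r_i-r_i|\le\sum_{i\in W}\sum_{j\ne i}|P_i\cap\Gamma_j|\,|r_j|\le\frac{\eta D}4\|r\|.\qquad\square$$

Suppose that $S$ has been eliminated in disjoint blocks $W_1,\dots,W_q$. Let $\Psi$ be obtained by stacking matrices $\Psi_{W_1},\dots,\Psi_{W_q}$ from Lemma 6, possibly for different values of $k$. Put

$$\tilde\Pi=I-M_S(\Psi M_S)^{-1}\Psi .$$

A *sketch* of (3), of size $k$ and depth $q$, is the collection of matrices

$$\Phi_j\tilde\Pi\,[\,I,\ C,\ d\,],\qquad j=1,2,4,\dots,k .$$

A *comparison sketch* is defined in the same way, with $|C|$ in place of $C$ and all signs equal to $+1$. A sketch contains sketches of all smaller sizes. Any size mentioned below is to be rounded up to a power of two and capped at $2^L$.

**Lemma 7.** *Sketches of depth at most $3L$ are well defined. Given one of size $k$, each of the following tasks takes $O^*(nk^{\omega-1})$ operations.*

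1. *Given $c$, compute an estimate $\hat r$ of $r=\Pi_S[I,C,d]c$ such that $\|(\hat r-r)_W\|\le\delta\|r\|$ whenever $|W|\le k$. Moreover, let $1\le j\le k$, and let $V$ consist of the $j$ free indices with the largest $|\hat r_i|$, or of all free indices if there are fewer than $j$. Then*

$$\|r_X\|\le(2|X|/j+\delta)\|r\|\quad\text{for every } X \text{ disjoint from } V. \tag{8}$$

2. *Given a set $W$ of at most $k$ free indices, compute $H_W\Pi_S[I,C,d]$ for some matrix $H_W$ with $H_WI_W=I$ and $\|H_WI_{\bar W}\|\le1/3$.*
3. *Given such a set $W$ and signs on it, and if the depth is less than $3L$, compute a sketch of size $k$ in which $W$ is eliminated as one more block.*

*The same statements hold for comparison sketches, with $\Pi_S^+$ and $|C|$ in place of $\Pi_S$ and $C$.*

*Proof.* Write $\Psi=I_S^T+Z$ and $F=M_SM_{SS}^{-1}$. Then $\|Z\|\le3L\eta$ and $\|F\|\le2$. Thus $\Psi F=I+ZF$ has an inverse of norm at most 2, and $\tilde\Pi=I-F(I+ZF)^{-1}\Psi$ is well defined. Since $\tilde\Pi M_S=0$ and $I_S^T\Pi_S=0$,

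$$\tilde\Pi=\tilde\Pi\Pi_S=(I+E)\Pi_S,\qquad E=-F(I+ZF)^{-1}Z,\qquad\|E\|\le\delta/2 .$$

Thus the error is proportional to the vector that remains after elimination, however small that vector is.

For the first task, apply Lemma 6 to $\Phi_k(I+E)r$, and note that $\eta(1+\delta/2)+\delta/2\le\delta$. In proving (8) we may assume $|V|=j$. Since $\|\hat r_V\|\le2\|r\|$, every free $i\notin V$ has $|\hat r_i|\le2\|r\|/j$. Fewer than $j$ indices have $|r_i|>2\|r\|/j$, and the total error on them is at most $\delta\|r\|$. This gives (8).

For the second task, averaging rows of the sketch gives $\Psi_W\tilde\Pi[I,C,d]$. Here $\Psi_W\tilde\Pi=(I_W^T+Z')\Pi_S$ with $\|Z'\|\le\delta$. Since $\Pi_SI_W=I_W$, the matrix $I+Z'I_W$ is among the columns just computed. We multiply by its inverse, so that $H_W=(I+Z'I_W)^{-1}(I_W^T+Z')$. Then $\|H_WI_{\bar W}\|\le\delta/(1-\delta)\le1/3$.

For the third task, block elimination shows that the new projection is

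$$\tilde\Pi-\tilde\Pi M_W(\Psi_W\tilde\Pi M_W)^{-1}\Psi_W\tilde\Pi .$$

The inverted matrix is a Schur complement in the enlarged matrix $\Psi M_S$, which is nonsingular by the first paragraph. The columns of $M_W$ are of the form $e_i\mp Ce_i$. Hence all the products needed to update the sketch are available from the old sketch.

The work is dominated by an inversion of order at most $k$ and a product of an $O^*(k)\times k$ matrix with a $k\times O(n)$ matrix. □

### 3.2. Reducing the residual

To improve a sparse approximation, we need to know which further indices its residual can reach. The next lemma finds a short list of candidates.

**Lemma 8.** *Let $f\ge0$, let $m\le n$ be a power of two, and let a comparison sketch for $S$ of size $mL$ and depth at most $L$ be given. In $O^*(nm^{\omega-1})$ operations we can find a set $V$ of at most $mL$ free indices with the following property. For every index set $T$, there is a set $S'$ with $S\subseteq S'\subseteq S\cup V$ and*

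$$\|(\Pi_{S'}^+f)_T\|\le L\,(5|T|/m+\delta)\|f\| .$$

*Proof.* We define a recursive procedure, whose argument $j$ is a power of two.

- If $j>1$, it calls itself with argument $j/2$ and eliminates the returned set. It then does this a second time.
- For every $j$, it next estimates $\Pi^+f$ for the current eliminated set, and selects $j$ indices as in Lemma 7(1).
- It returns these indices together with those returned by its subcalls.

A call with argument $j$ returns at most $j\log_2(2j)\le jL$ indices. It therefore needs only sketches of size $jL$, and the depth stays below $3L$. Let $V$ be the output for $j=m$. There are $m/j$ calls with argument $j$, so the cost is as stated.

We may assume $\|f\|=1$. Number the calls with argument 1 by $t=1,\dots,m$. Let $S_t$ consist of $S$ and all indices selected before call $t$, and put $\nu_t=\Pi_{S_t}^+f$. We bound the sum of the terms $(\nu_t)_i$ with $i\in T\setminus S_t$.

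The terms for which $i$ is selected in call $t$ contribute at most $|T|$. Assign each other term to the largest call that contains call $t$ and ends with $i$ still unselected. That call is either the outermost one, or a direct subcall of a call during which $i$ is selected. So each index $i$ is assigned to at most two calls with any given argument.

Consider a call with argument $j$, and let $X$ be the set of indices assigned to it. By Lemma 5(2), each of its terms is at most the corresponding component of the vector estimated at the end of the call. That vector has norm at most 1. By (8), the call contributes at most $j(2|X|/j+\delta)=2|X|+j\delta$.

All calls with argument $j$ thus contribute at most $4|T|+m\delta$, and there are at most $L$ values of $j$. Hence $\sum_t\|(\nu_t)_T\|\le L(5|T|+m\delta)$, and one of the sets $S_t$ has the required property. □

On the candidate indices we solve a small AVE approximately. We use a smoothing Newton method in the spirit of [6]. The analysis uses the stability of the Jacobian under small changes in the maximum norm, an idea also used in [9].

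**Lemma 9.** *Consider an equation of the form (2) of order $k\le n$, and a vector $x^0$. In $O(k^\omega\lambda^2\log\lambda)$ operations we can find $x$ such that*

$$\|d+C|x|-x\|\le\tfrac1{12}\|d+C|x^0|-x^0\| .$$

*Proof.* Let $x^*$ be the solution, $g=\gamma/2$, and $\mu_0=\|d+C|x^0|-x^0\|/\gamma$. We may assume $\mu_0>0$. The vector $u=(I-(1+g)|C|)^{-1}e$ satisfies $u\ge e$, $\|u\|\le n/g$ and $(1+g)|C|u\le u$. Divide the unknowns by the components of $u$, and keep the same notation. Then

$$\|C\|_\infty\le1/(1+g),\qquad\|x^0-x^*\|_\infty\le\mu_0,$$

and it suffices to achieve $\|x-x^*\|_\infty\le\mu_0\gamma^2/(48n)$.

For diagonal $\Theta$ with $|\Theta|\le I$, we have the implication

$$v=C(\Theta v+\xi),\quad|\xi_i|\le c\,(1+g-|\Theta_{ii}|)\ \text{ for all } i\quad\Longrightarrow\quad\|v\|_\infty\le c. \tag{9}$$

Indeed, $(1+g)\|v\|_\infty\le|\Theta_{ii}|\,\|v\|_\infty+c(1+g-|\Theta_{ii}|)$ for some $i$.

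Choose an integer $p\ge3$ with $2^{2-p}\le g$ and $p=O(\lambda)$. For $\mu>0$, define

$$w(t)=(1+|t|/\mu)^{-p},\qquad\phi_\mu(t)=|t|+\frac{\mu}{p-1}(1+|t|/\mu)^{1-p}.$$

The function $\phi_\mu$ is twice continuously differentiable, with

$$|\phi_\mu'|=1-w,\qquad0\le\phi_\mu''\le pw/\mu,\qquad0\le\phi_\mu(t)-|t|\le\mu .$$

The function $\log w$ is Lipschitz with constant $p/\mu$. With $a=|t|/\mu$, we also have

$$0\le\partial_\mu\phi_\mu=\Big(\frac{1+a}{p-1}+a\Big)w\le2(w+g),$$

since the middle expression is at most $2w$ for $a\le1$, and at most $2^{2-p}$ for $a>1$.

For $0\le\theta\le1$, let $x(\theta,\mu)$ be the unique solution of

$$x=C\big(\theta\phi_\mu(x)+(1-\theta)|x^0|\big)+d, \tag{10}$$

where $\phi_\mu$ acts componentwise and $\phi_0(t)=|t|$. The slopes $\Theta_{ii}=\theta\phi_\mu'(x_i)$ satisfy

$$1+g-|\Theta_{ii}|\ge\max\{w(x_i)+g,\ 1-\theta+g\}.$$

Differentiating (10) and using (9), we get $\|\partial_\mu x\|_\infty\le2$. Subtracting (2) from (10) with $\mu=0$ and using (9), we get $\|x(\theta,0)-x^*\|_\infty\le\mu_0$. Hence $\|x(\theta,\mu_0)-x^0\|_\infty\le4\mu_0$, and another application of (9) gives

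$$\|\partial_\theta x(\theta,\mu_0)\|_\infty\le5\mu_0/(1-\theta+g).$$

Put $h=\mu/p$, and suppose $\|x-x(\theta,\mu)\|_\infty\le h/2$. After one Newton step for (10), the error $v$ satisfies $v=C(\Theta v+\xi)$. By Taylor's formula,

$$|\xi_i|\le\tfrac12\exp(1/2)\,\frac{w(x_i)}h\Big(\frac h2\Big)^2\le\frac h4\,w(x_i).$$

By (9), the new error is at most $h/4$.

We start at $x(0,\mu_0)=C|x^0|+d$, and take one Newton step after each change of parameter. First we increase $\theta$ to 1, in increments $(1-\theta+g)/(80p)$, truncating the last one. Then we decrease $\mu$ in decrements $h/16$. Each change moves $x(\theta,\mu)$ by at most $h/8$ and leaves $h$ at least $3/4$ of its previous value. So the condition for the Newton step is maintained.

For $\theta=1$ the distance to $x^*$ is at most $2\mu+h/2\le3\mu$. The required accuracy is therefore reached after $O(p\lambda)=O(\lambda^2)$ steps. Each step costs $O(k^\omega+k\log p)$. □

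**Lemma 10.** *Let $x^*$ solve (3), and let $1\le k\le n$. Let $x$ be a free vector with at most $K_0$ nonzero components, and put $K=K_0+2048kL^2$. Suppose a sketch and a comparison sketch of size $K$ and depth less than $L$ are given. In $O^*(nK^{\omega-1}\lambda^2\log\lambda)$ operations we can find a free vector $x'$ with at most $K$ nonzero components such that*

$$\|r(x')\|\le\tfrac12\|r(x)\|+8\sigma_k(x^*).$$

*Proof.* Write $r=r(x)$, and let $m$ be the least power of two with $m\ge k/\delta$. We proceed as follows.

1. Compute $\hat r$ by Lemma 7(1). Let $U_1$ consist of the support of $x$ and the $m$ free indices with the largest $|\hat r_i|$, or all free indices if there are fewer. Let $f$ agree with $|\hat r|$ on $U_1$ and vanish elsewhere. Then $\|f\|\le2\|r\|$.
2. If $m\le n$, eliminate $U_1$ in the comparison sketch and apply Lemma 8 to $f$, obtaining $V$. Otherwise $U_1=\bar S$, and we take $V=\emptyset$. Put $U=U_1\cup V$. Since $m<1024kL$, we have $|U|\le K$.
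3. Apply Lemma 7(2) to $U$, and write $H=H_U$. Note that $\|H\|\le1$. For $z$ supported on $U$,
$$Hr(z)=H\Pi_Sd+(H\Pi_SCI_U)|z_U|-z_U,\qquad\|H\Pi_SCI_U\|\le1-\gamma .$$
Apply Lemma 9, starting from $x_U$. This gives $x'$ supported on $U$ with $\|Hr(x')\|\le\|r\|/12$.

The cost follows from Lemmas 7–9. To bound $\|r(x')\|$, we first show that some vector supported on $U$ has a small residual.

Let $T$ be a set of at most $k$ free indices with $\|x^*_{\bar T}\|=\sigma:=\sigma_k(x^*)$. Let $S'$ be the set given for $T$ by Lemma 8, or the set of all indices if $m>n$. Put $Y=U_1\cup(T\cap S')\subseteq U$. By the contraction principle, there is a vector $y$ supported on $Y$ with $r(y)_Y=0$.

We apply (6) and consider the components in $T\setminus Y=T\setminus S'$. The part of $|r|$ outside $U_1\cup T$ is fixed by $\Pi^+_{S\cup Y}$ and does not contribute to them. Using Lemma 5, (8), Lemma 8 and $k/m\le\delta$, we obtain

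$$\begin{aligned}\|r(y)_T\|&\le\|r_{T\setminus U_1}\|+\|(\hat r-r)_{U_1}\|+\|(\Pi_{S'}^+f)_T\|\\&\le(3\delta+\delta+12L\delta)\|r\|\le\|r\|/32 .\end{aligned}$$

Let $X=T\cup Y$, and let $y'$ agree with $x^*$ on $X$ and vanish elsewhere. By (4), $\|r(y')\|\le2\sigma$. Applying (5) to $y$ and $y'$ gives $\|r(y)_{\bar X}\|\le\|r(y)_X\|+\|r(y')\|$. Since $\|r(y)_X\|=\|r(y)_T\|$, it follows that

$$\|r(y)\|\le\|r\|/16+2\sigma .$$

Finally, let $v=r(x')-r(y)$. By (5), $\|v_{\bar U}\|\le\|v_U\|$, and so $\|Hv\|\ge\|v_U\|-\frac13\|v_{\bar U}\|\ge\frac13\|v\|$. Therefore

$$\|r(x')\|\le\|r(y)\|+3\big(\|r\|/12+\|r(y)\|\big)\le\tfrac12\|r\|+8\sigma.\qquad\square$$

### 3.3. The recursion

Set

$$\beta=1024n/\gamma^3,\qquad N=\lceil\log_2(16n\beta^L/\gamma)\rceil=O(L\lambda).$$

For $k=2^\ell-1$ with $0\le\ell\le L$, we define a procedure $\mathrm{Solve}(k)$. It applies to a reduced equation (3) with at least $k$ free indices. $\mathrm{Solve}(0)$ returns the zero vector. For $k=2h+1$, the input is a sketch and a comparison sketch of size $k(1+2048NL^2)$ and depth at most $L-\ell$, and the steps are as follows.

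1. Let $x$ be the output of $\mathrm{Solve}(h)$.
2. Update $x$ by applying Lemma 10, with parameter $k$, $N$ times.
3. Let $W$ consist of the $h+1$ free indices with the largest $|x_i|$. Choose signs $\Theta_{ii}$ with $\Theta_{ii}x_i\ge0$ for $i\in W$, and eliminate $W$ in copies of both sketches.
4. Let $y$ be the output of $\mathrm{Solve}(h)$ for the new reduced equation.
5. Apply Lemma 7(2) to $W$ and the original sketch, and solve the linear system
$$(H_W\Pi_SM_W)\,z=H_Wr(y),$$
where $r$ is the residual before step 3. Return $y+I_Wz$.

The matrix in step 5 differs from $I$ by a matrix of norm at most $1-\gamma$, so its inverse has norm at most $1/\gamma$. The signs chosen in step 3 are never checked. The next proof shows that they can be wrong only when the resulting error is comparable to $\sigma_k(x^*)$.

**Lemma 11.** *Let $k=2^\ell-1$, and let $x^*$ solve (3). The output of $\mathrm{Solve}(k)$ is a free vector with at most $k$ nonzero components, and its distance from $x^*$ is at most $\beta^\ell\sigma_k(x^*)$.*

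*Proof.* Only the error bound needs proof. It holds for $\ell=0$, and we use induction on $\ell$.

Let $\sigma=\sigma_k(x^*)$, and let $a$ be the $(h+1)$st largest of the numbers $|x_i^*|$ with $i$ free. Then $\sigma_h(x^*)\le na$, so the error after step 1 is at most $\beta^{\ell-1}na$. By Lemma 10 and (4), the error $\zeta=\|x-x^*\|$ after step 2 satisfies

$$\zeta\le\big(2^{1-N}\beta^{\ell-1}na+16\sigma\big)/\gamma\le a/8+16\sigma/\gamma .$$

The $(h+1)$st largest of the numbers $|x_i|$ differs from $a$ by at most $\zeta$. Hence

$$\Theta_{ii}x_i^*\ge a-2\zeta\quad(i\in W),\qquad|x_i^*|\le a+2\zeta\quad(i\notin W).$$

Let $y^\circ=x^*-I_Wx_W^*$, and define $\xi_i=|x_i^*|-\Theta_{ii}x_i^*$ for $i\in W$. We claim that

$$\|\xi\|\le64\sigma/\gamma,\qquad\sigma_h(y^\circ)\le192n\sigma/\gamma . \tag{11}$$

Suppose first that $a>128\sigma/\gamma$. Then $\zeta<a/4$, so $\Theta_{ii}x_i^*>a/2>\sigma$ for $i\in W$. Thus $\xi=0$, and the indices in $W$ belong to the $k$ largest components of $|x^*|$. It follows that $\sigma_h(y^\circ)\le\sigma$.

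Suppose next that $a\le128\sigma/\gamma$. Then $\zeta\le32\sigma/\gamma$ and $\|y^\circ\|\le n(a+2\zeta)\le192n\sigma/\gamma$. A wrong sign at $i$ implies $|x_i^*|\le|x_i-x_i^*|$, so $\|\xi\|\le2\zeta$. This proves (11).

From $r(x^*)=0$ we obtain

$$r(y^\circ)=\Pi_S\big(M_Wx_W^*-CI_W\xi\big). \tag{12}$$

Applying $\Pi_{S\cup W}$ shows that the residual of $y^\circ$ in the new reduced equation has norm at most $\|\xi\|$. Let $y^*$ be the solution of that equation. By (4) and (11),

$$\|y^*-y^\circ\|\le64\sigma/\gamma^2,\qquad\sigma_h(y^*)\le256n\sigma/\gamma^2 .$$

The induction hypothesis for step 4 now gives $\|y-y^\circ\|\le320n\beta^{\ell-1}\sigma/\gamma^2$.

By (12) and step 5,

$$H_W\Pi_SM_W(z-x_W^*)=H_W\big(r(y)-r(y^\circ)\big)-H_W\Pi_SCI_W\xi .$$

So $\|z-x_W^*\|\le(2\|y-y^\circ\|+\|\xi\|)/\gamma$. The error of the output is therefore at most

$$\big(3\|y-y^\circ\|+\|\xi\|\big)/\gamma\le1024n\beta^{\ell-1}\sigma/\gamma^3=\beta^\ell\sigma.\qquad\square$$

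*Proof of Theorem 4.* The normalization costs $O(n^\omega\lambda)$ operations. The two sketches for $S=\emptyset$ cost $O^*(n^2)$, because each $\Phi_k$ has only $nD$ ones. We then run $\mathrm{Solve}(n)$. Since $\sigma_n(x^*)=0$, Lemma 11 shows that its output is the exact solution of (2).

Apart from its two subcalls, a call of $\mathrm{Solve}(k)$ with $k\ge1$ costs

$$O^*\big(Nn(kN)^{\omega-1}\lambda^2\log\lambda\big)=O^*(nk^{\omega-1}\lambda^5)$$

by Lemmas 7 and 10, since $\omega<3$. There are $2^{L-\ell}$ calls with $k=2^\ell-1$, so the total cost is $O^*(n^\omega\lambda^5)$. Finally, $\alpha=\varepsilon/2$ and $\lambda=O(\log n\cdot\log\frac2{1-\rho})$. □

## 4. AVEs and LCPs associated with H-matrices

We begin with nonsingular comparison matrices.

**Theorem 12.** *Fix $\varepsilon>0$.*

1. *Suppose that $B$ is diagonal with $0\le B\le I$, and that $\langle A\rangle-B$ is a nonsingular M-matrix. Let $\tau=\tau(\langle A\rangle-B)$. Then (1) has a unique solution, which can be computed exactly in $O(n^{\omega+\varepsilon}\log^5(2+1/\tau))$ operations.*
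2. *Let $Q$ be a nonsingular H-matrix with positive diagonal part $\Lambda$, and let $\rho=\rho(|I-\Lambda^{-1}Q|)$. Then the LCP*
$$z\ge0,\qquad Qz+q\ge0,\qquad z^T(Qz+q)=0$$
*can be solved exactly in $O(n^{\omega+\varepsilon}\log^5\frac2{1-\rho})$ operations.*

*Proof.* For $0\le t<\tau$, the matrix $\langle A\rangle-(1+t)B$ is obtained from the nonsingular M-matrix $\langle A\rangle-B-tI$ by increasing its diagonal. So it is a nonsingular M-matrix, and $(1+t)\rho(\langle A\rangle^{-1}B)<1$. By Lemma 1, $\rho(|A^{-1}B|)\le1/(1+\tau)$, and Theorem 4 applies.

For the LCP, let $J=I-\Lambda^{-1}Q$. Its solution is $z=\max(x,0)$, where $x=J\max(x,0)-\Lambda^{-1}q$. This is the AVE

$$(2I-J)x-J|x|=-2\Lambda^{-1}q .$$

We have $|(2I-J)^{-1}J|\le(2I-|J|)^{-1}|J|$, and the latter matrix has spectral radius $\rho/(2-\rho)\le\rho<1$. So Theorem 4 applies again. □

We now turn to the equation studied in [13]:

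$$Ax-|x|=b,\qquad G:=A-I\in H_s^+ . \tag{13}$$

It can be written as $Gx+2\min(x,0)=b$. Let $u,v>0$ satisfy $\langle G\rangle u=0$ and $v^T\langle G\rangle=0$. The singularity disappears once we know one nonpositive component of a solution, and such a component can be located by solving a linear system.

**Lemma 13.** *Suppose that $Gz=b$ and that $x$ is a solution of (13) with a negative component. Then $x_j<0$ for every $j$ that minimizes $z_j/u_j$.*

*Proof.* The vector $y=x-z$ satisfies $Gy=-2\min(x,0)\ne0$. Let $c=\max_i|y_i|/u_i>0$. If this maximum is attained at $i$, then

$$\operatorname{sign}(y_i)(Gy)_i\ge\sum_{k\ne i}|G_{ik}|(cu_k-|y_k|)\ge0 .$$

If $x_i\ge0$, the left side vanishes, so the maximum is also attained at every $k$ with $G_{ik}\ne0$. By irreducibility, it is attained at some $i$ with $x_i<0$. There $(Gy)_i>0$, so $y_i=cu_i$ and $z_i/u_i<-c$. Hence $x_j/u_j\le z_j/u_j+c<0$. □

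**Theorem 14.** *Fix $\varepsilon>0$. Suppose $A-I\in H_s^+$, and let*

$$\tau_*=\min_j\tau\big(\langle A\rangle-I+2e_je_j^T\big)>0 .$$

*In $O(n^{\omega+\varepsilon}\log^5(2+1/\tau_*))$ operations we can decide whether (13) has a solution and, if it has, compute one exactly.*

*Proof.* Suppose that we know an index $j$ such that some solution has $x_j\le0$. That solution also satisfies

$$(A+e_je_j^T)x-(I-e_je_j^T)|x|=b .$$

By Lemma 1 and Theorem 12(1), this equation has a unique solution, which can be found within the stated bound. It remains to find such an index, or to settle (13) directly, in $O(n^\omega)$ operations. The vectors $u$ and $v$ can be computed at this cost.

*Case 1: $G$ is nonsingular.* By Lemma 2, (13) has a solution. If $z=G^{-1}b\ge0$, then $z$ is a solution. Otherwise every solution has a negative component, and Lemma 13 gives $j$.

*Case 2: $G$ is singular.* By Lemma 2, $G=\Delta\langle G\rangle\Delta$, and $\Delta$ can be read from the signs of the entries of $G$. Let $s=v^T\Delta b$. Replacing $\Delta$ by $-\Delta$ if necessary, we may assume that $s\le0$, and that $\Delta\ne-I$ if $s=0$. If $\Delta=-I$, there is no solution by Lemma 2. Otherwise there is a solution, and we put

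$$b'=b-\frac{s}{v^Tu}\,\Delta u .$$

Since $v^T\Delta b'=0$, the system $Gz=b'$ is consistent. Its solutions are $z+t\Delta u$, $t\in\mathbb R$, and one of them can be found from a principal subsystem of order $n-1$. Let

$$a_\pm=\min\{z_i/u_i:\Delta_{ii}=\pm1\},$$

with $a_-=+\infty$ if $\Delta=I$. Let $j$ be an index with $\Delta_{jj}=1$ that attains $a_+$.

We claim that (13), with $b'$ in place of $b$, has a solution $x'$ with $x'_j\le0$. If $a_++a_-\ge0$, then $x'=z-a_+\Delta u$ is a nonnegative solution with $x_j'=0$. If $a_++a_-<0$, then $\Delta$ has entries of both signs. A solution $x'$ then exists by Lemma 2, and it has a negative component because no vector $z+t\Delta u$ is nonnegative. Lemma 13, applied to $z+\frac12(a_--a_+)\Delta u$, gives $x_j'<0$.

If $s=0$, then $b'=b$ and we are done. If $s<0$, let $x$ solve (13). There is a diagonal matrix $\Omega\ge0$ such that

$$(\langle G\rangle+\Omega)\,\Delta(x'-x)=-\frac{s}{v^Tu}\,u>0 .$$

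Multiplication by $v^T$ shows that $\Omega\ne0$. By Lemma 1, $(\langle G\rangle+\Omega)^{-1}\ge0$. Thus $\Delta x\le\Delta x'$, and in particular $x_j\le x_j'\le0$. □

The matrices $\langle A\rangle-I+2e_je_j^T$ also govern the Gauss–Seidel rate estimate in [13, Theorem 10] when the solution has a single negative component. This is the slowest situation reported there. In Theorem 14, their closeness to singularity affects the cost only through a logarithm.

Two limitations remain. First, we have not removed the logarithm of the spectral gap, and we do not know whether $O(n^{\omega+\varepsilon})$ operations suffice for all H-matrices with positive diagonal. Second, our results concern exact arithmetic. The hidden constants are large, and we make no claim about bit complexity, numerical stability or practical speed.
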